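# The critical window and the recovery time of Langevin dynamics for tensor PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time that Langevin dynamics needs to recover a rank-one spike in a Gaussian $k$-tensor from a uniformly random start. Ben Arous, Gheissari and Jagannath proved recovery in bounded time when the signal-to-noise ratio is $\lambda=N^\alpha$ with $\alpha>(k-2)/2$, and conjectured that this exponent is sharp. We show that, at every positive temperature, the recovery time is tight if and only if $\liminf\lambda N^{-(k-2)/2}>0$. At the critical scale it converges in law to the blow-up time of a stochastic Volterra equation, also for gradient descent. At high temperature we determine its law below the critical scale: it is asymptotically exponential, with a rate that we compute up to a factor $1+o(1)$. In that regime this proves the conjecture, and it locates the threshold for polynomial time recovery, with its exact constant, at the scale $(N/\log N)^{(k-2)/2}$.

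## 1. Introduction

A local algorithm started at a random point of a high-dimensional space is almost orthogonal to the signal it is looking for. Its running time is decided by how long it stays so. We compute the law of this time for tensor principal component analysis (PCA) [RM].

Fix an integer $k\ge3$. One observes $\sqrt N\lambda v^{\otimes k}$ plus a tensor of independent standard Gaussians, where $v\in\mathbb R^N$ is an unknown unit vector. Maximum likelihood estimation amounts to minimizing, over the sphere $\mathcal S$ of radius $\sqrt N$, the function
$$H(x)=H_0(x)-N\lambda\,m(x)^k,\qquad m(x)=(x,v)/\sqrt N .$$
Here $H_0$ is a centered Gaussian field with covariance $N\xi((x,x')/N)$, and $\xi(t)=t^k$. We allow any polynomial $\xi(t)=\sum_{p\ge2}\xi_pt^p$ with $\xi_p\geq0$.

Spectral methods recover $v$ once $\lambda\gg N^{(k-2)/4}$. Ben Arous, Gheissari and Jagannath [BGJ, Theorem 2.1] proved that randomly initialized Langevin dynamics and gradient descent recover $v$ in bounded time if $\lambda=N^\alpha$ with $\alpha>\alpha_c:=(k-2)/2$. For $\alpha<\alpha_c$ they proved a stretched exponential lower bound from a Gibbs initialization, and conjectured failure from the uniform one [BGJ, Section 2.4]. Ben Arous, Gerbelot and Piccolo [BGP] obtained the same exponent with several spikes. Wu and Zhou [WZ] showed that power iteration succeeds a polylogarithmic factor below $N^{\alpha_c}$. Das and Schramm [DS] reached the spectral threshold with a different algorithm, which adds annealing and time averaging to Langevin dynamics. For spiked matrix and matrix-tensor models, see [GGY, SM].

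We go beyond the exponent in two ways.

First, at every temperature we find the limit law of the recovery time when $\lambda$ is a constant multiple of $N^{\alpha_c}$. For Langevin dynamics, every positive multiple suffices for recovery.

Second, at high temperature we prove an Eyring–Kramers law for $1\ll\lambda\ll(N/\log\log N)^{\alpha_c}$. The barrier is entropic, and the prefactor is not a ratio of Hessian determinants. It is determined by the memory kernel of the spin glass $H_0$, through the equation that Grote and Hynes [GH] proposed for chemical reactions in a solvent.

We do not settle the conjecture of [BGJ] on diverging time scales at low temperature or for gradient descent.

## 2. Statements of main results

Let $\beta>0$, and let $X_t$ be the process on $\mathcal S$ with generator
$$L=\sigma\Delta-\beta\langle\nabla H,\nabla\cdot\rangle .$$
*Langevin dynamics* is the case $\sigma=1$. *Gradient descent* is the case $\sigma=0$, $\beta=1$. As in [BGJ], $X_0$ is uniform on the hemisphere $\{m>0\}$. Fix $\eta\in(0,1)$ and define the *recovery time*
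$$\tau=\inf\{t:\ m(X_t)^k\ge(1-\eta)^k\}.$$
For even $k$ this is recovery up to sign.

The natural coordinate is $y(x)=(x,v)=\sqrt N m(x)$. In this coordinate the signal is
$$\beta N\lambda m^k=V(y):=\gamma_N\,y^k/k,\qquad \gamma_N=k\beta\lambda N^{-(k-2)/2}.$$

### 2.1. Recovery in the critical window

Let $(\mathsf C,\mathsf R)$ solve the equations of Crisanti–Horner–Sommers and Cugliandolo–Kurchan [CHS, CK]. That is, $\mathsf C$ is symmetric, $\mathsf C(t,t)=\mathsf R(t,t)=1$, and for $t\ge s$,
$$\begin{aligned}
\partial_t\mathsf R(t,s)&=-\mu(t)\mathsf R(t,s)+\beta^2\!\int_s^t\xi''(\mathsf C(t,u))\mathsf R(t,u)\mathsf R(u,s)\,du,\\
\partial_t\mathsf C(t,s)&=-\mu(t)\mathsf C(t,s)+\beta^2\!\int_0^t\xi''(\mathsf C(t,u))\mathsf R(t,u)\mathsf C(u,s)\,du+\beta^2\!\int_0^s\xi'(\mathsf C(t,u))\mathsf R(s,u)\,du,\\
\mu(t)&=\sigma+\beta^2\!\int_0^t\big[\xi'(\mathsf C)+\mathsf C\,\xi''(\mathsf C)\big](t,u)\,\mathsf R(t,u)\,du .
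\end{aligned}\tag{2.1}$$
Let $G$ be the centered Gaussian process with covariance $\mathsf C$, conditioned on $G_0>0$. Let $\zeta_\gamma\in(0,\infty]$ be the blow-up time of
$$Y_t=G_t+\gamma\int_0^t\mathsf R(t,s)\,Y_s^{k-1}\,ds.\tag{2.2}$$

**Theorem 2.1.** *Fix any $\xi$, any $\beta>0$ and any $k\ge3$. Suppose that $\gamma_N\to\gamma\in[0,\infty]$.*

1. *For Langevin dynamics and for gradient descent, $\tau$ converges in law on $[0,\infty]$ to $\zeta_\gamma$, where $\zeta_0=\infty$ and $\zeta_\infty=0$.*
2. *For Langevin dynamics there are $C,c>0$ such that, for all $\gamma\in(0,\infty)$ and $T\ge1$,*
$$\mathbb P(\zeta_\gamma>T)\le C\exp\big(C\gamma^{-2/(k-2)}\big)\,T^{-c}.$$

*In particular, the recovery time of Langevin dynamics is tight if and only if $\liminf\lambda N^{-(k-2)/2}>0$.*

### 2.2. The recovery time below the critical window

Now let $\sigma=1$ and $\gamma_N\to0$. The function $u^2/2-V(u)$ has a well at $0$. Its barrier has position and height
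$$a=\gamma_N^{-1/(k-2)},\qquad h_N=\frac{k-2}{2k}\,a^2=\frac{k-2}{2k}\,N(k\beta\lambda)^{-2/(k-2)}.$$
Let $\mathsf c$ be the $[0,1]$-valued solution of
$$\mathsf c'(t)=-\mathsf c(t)-\beta^2\int_0^t\xi'(\mathsf c(t-s))\,\mathsf c'(s)\,ds,\qquad \mathsf c(0)=1 .$$
For small $\beta$ it decreases to $0$ [DGM]. Hence there is a unique $\omega>0$ with
$$-\int_0^\infty e^{-\omega t}\mathsf c'(t)\,dt=r:=\frac1{k-1}.\tag{2.3}$$
Taking Laplace transforms turns (2.3) into the Grote–Hynes equation
$$\omega\Big(1+\beta^2\int_0^\infty e^{-\omega t}\xi'(\mathsf c(t))\,dt\Big)=k-2 .$$

Let $\pi_0\propto e^{-\beta H_0}dx$ be the Gibbs measure of the noise. Let $p$ be the density of $y$ under $\pi_0$, and put $\rho=pe^V$. Define
$$\Lambda_N=\frac{\omega}{\sqrt{2\pi(k-2)}}\Big(\min_{[0,2a]}\rho+\mathbf 1_{\{k\text{ even}\}}\min_{[-2a,0]}\rho\Big).$$

**Theorem 2.2.** *For every $\xi$ there is $\beta_0>0$ such that the following holds for $\beta<\beta_0$, $k\ge3$ and $1\ll\lambda\ll(N/\log\log N)^{(k-2)/2}$. All limits are in probability.*

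1. *For every $t>0$, $\ \mathbb P(\Lambda_N\tau>t\mid H_0)\to e^{-t}$.*
2. *$\log\Lambda_N=-(1+o(1))h_N$.*
3. *If moreover $\lambda\gg N^{(k-2)/4}$, then*
$$\Lambda_N=(1+o(1))\,\frac{(1+\mathbf 1_{\{k\text{ even}\}})\,\omega}{2\pi\sqrt{k-2}}\;e^{-h_N}.$$

For example, let $k=3$ and $N^{1/4}\ll\lambda\ll(N/\log\log N)^{1/2}$. Then $\tau$ is asymptotically $\frac{2\pi}{\omega}\exp\big(\frac{N}{54\beta^2\lambda^2}\big)$ times a standard exponential variable. We give no rescaled limit law in the narrow range of $\lambda$ between the two theorems.

**Corollary 2.3.** *Let $\beta<\beta_0$. The following hold with probability tending to one.*

1. *If $\lambda=N^\alpha$ with $0<\alpha<\alpha_c$, then*
$$\log\tau=(1+o(1))\,\tfrac{k-2}{2k}\,(k\beta)^{-2/(k-2)}\,N^{1-\alpha/\alpha_c}.$$
*If $\lambda$ is bounded, then $\tau\ge e^{cN}$ for some $c>0$.*
2. *Fix $d>0$ and $\epsilon\in(0,1)$, and set*
$$\lambda_d=\frac1{k\beta}\Big(\frac{(k-2)N}{2kd\log N}\Big)^{(k-2)/2}.$$
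*Then $\tau\le N^d$ if $\lambda=(1+\epsilon)\lambda_d$, and $\tau>N^d$ if $\lambda\le(1-\epsilon)\lambda_d$.*

### 2.3. Ideas of proofs

As in [BGJ], we use that the dynamics without signal is independent of $v$. Its projection on $v$, together with that of its driving noise, is therefore asymptotically Gaussian. Girsanov's theorem turns this pair into (2.2). A coupling then shows that blow-up on the scale $y=O(1)$ forces recovery. Changes of measure and couplings by common rotations are also used in [DS].

Theorem 2.2 follows the quasimode approach to metastability [HKN, LM], with the error-function profile of [BEGK]. The difficulty is that $y$ is not the correct reaction coordinate, because the other $N-2$ directions relax on the same time scale. We replace $y$ by a resolvent $z=(\omega-L_\theta)^{-1}(y-\pi_\theta(y))$, where $L_\theta$ is the generator for the Gibbs measure $\pi_\theta$ tilted to the top of the barrier. Equation (2.3) is the condition under which $z$ is asymptotically autonomous there. It plays the role of Pollak's unstable normal mode [Po].

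We also use the Bakry–Émery criterion, applied to spin glasses in [GJ], the two-scale decomposition of [GOVW], and the Stein identity of [NP].

## 3. Preliminaries: regularity and the pure noise dynamics

By rotation invariance, we may take $v$ uniform on the unit sphere and independent of $H_0$. In the proofs, $X_0$ is uniform on all of $\mathcal S$ and $G$ is unconditioned. We condition on $y(X_0)>0$, an event of probability $\frac12$, at the end.

View $H_0$ as a polynomial on $\mathbb R^N$, with Euclidean derivatives $D^jH_0$. By the standard bound on operator norms of Gaussian tensors (cf. [BGJ, Section 3.1]), there is $K(\xi)$ such that the event
$$\mathcal G=\Big\{\sup_{|x|\le2\sqrt N}\|D^jH_0(x)\|_{op}\le KN^{1-j/2},\ \ j=1,2,3\Big\}$$
has probability tending to one. We work on $\mathcal G$. Constants $C,c$ may depend on fixed parameters, but never on $N$.

Write $U=\beta H_0$, $\Gamma(f,g)=\langle\nabla f,\nabla g\rangle$ and $y_t=y(X_t)$. The vector field $\mathbf b=-\nabla U=-(I-xx^T/N)DU$ satisfies
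$$|\mathbf b|\le C\sqrt N,\qquad\|D\mathbf b\|\le C,\qquad \|D^2\mathbf b\|\le CN^{-1/2}.\tag{3.1}$$
Let $\hat X$ be the *pure noise dynamics*, with generator $L_0=\sigma\Delta+\langle\mathbf b,\nabla\cdot\rangle$ and semigroup $P_t$. Then $L=L_0+V'(y)\Gamma(y,\cdot)$. We have $\nabla y=v-yx/N$ and $\nabla^2y=-(y/N)\,\mathrm{Id}$. With $w=L_0y$,
$$dy_t=\big[w(X_t)+(1-m(X_t)^2)V'(y_t)\big]dt+d\mathcal M_t,\qquad d\langle\mathcal M\rangle_t\le2\,dt.\tag{3.2}$$

Both $y$ and $w$ are $C$-Lipschitz. Each has the form $(v,F(x))$, where $F$ does not depend on $v$ and $|F|\le C\sqrt N$. Consequently $y$, $w$, $P_ty$ and $P_tw$, evaluated at any point independent of $v$, are subgaussian with a constant independent of $N$ and $t$.

Let $O_t$ be Brownian motion on $SO(N)$, normalized so that $O_tx$ has generator $\sigma\Delta$. If $\dot Z_t=O_t^T\mathbf b(O_tZ_t)$, then $O_tZ_t$ has generator $L_0$. The same construction with $\mathbf b+V'(y)\nabla y$ gives $X$. We couple $X$ and $\hat X$ by using the same $O$ and the same initial point.

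**Lemma 3.1.** *With $I_t=\int_0^t|V'(y_s)|\,ds$,*
$$|X_t-\hat X_t|\le e^{Ct}I_t,\qquad\|\nabla P_tf\|_\infty\le e^{Ct}\|\nabla f\|_\infty,\qquad\|\nabla^2P_ty\|_\infty\le Ce^{Ct}N^{-1/2}.$$

*Proof.* The field $O_t^T\mathbf b(O_t\,\cdot)$ also satisfies (3.1), so the first bound is Gronwall's inequality. By the variational equations, the flow $x\mapsto\hat X_t$ has first derivative at most $e^{Ct}$ and second derivative at most $Ce^{Ct}N^{-1/2}$. Differentiate under the expectation. The spherical and Euclidean Hessians of a function differ by at most $N^{-1/2}$ times its Euclidean gradient. ∎

For $\sigma=1$ we may also realize $\hat X$ with a standard Brownian motion $W$ in $\mathbb R^N$:
$$d\hat X=\sqrt2\,(I-\hat X\hat X^T/N)\,dW+\big(\mathbf b(\hat X)-\tfrac{N-1}N\hat X\big)dt.\tag{3.3}$$

**Proposition 3.2** ([BDG, Theorem 1.2]; [DGM, Proposition 1.1, Theorem 1.3 and (2.2)]). *For $\sigma=1$, in probability,*
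$$\tfrac1N(\hat X_t,\hat X_s)\to\mathsf C(t,s),\qquad\tfrac1N(\hat X_t,W_s)\to\sqrt2\int_0^{s\wedge t}\mathsf R(t,u)\,du.$$
*Moreover $0\le\mathsf C\le1$ and $0\le\mathsf R(t,s)\le e^{2\beta\sqrt{\xi''(1)}(t-s)}$. If $\beta$ is small, then $\mathsf C(s+t,s)\to\mathsf c(t)$ as $s\to\infty$.*

In those papers, time and $\beta$ differ from ours by factors of two. They treat a diffusion $Z$ in $\mathbb R^N$ with a radial confining drift, whose strength is sent to infinity after $N$. In that limit $|Z_t|/\sqrt N\to1$ locally uniformly. By Itô's formula, $\sqrt NZ_t/|Z_t|$ solves (3.3) with coefficients perturbed by $O(||Z_t|-\sqrt N|)$, in Euclidean and Hilbert–Schmidt norm respectively. The coefficients of (3.3) are $C$-Lipschitz in these norms. Gronwall's inequality therefore transfers the statement to $\hat X$; see also [Se].

A time change covers every $\sigma>0$. The parameter $\sigma$ enters (2.1) only as an additive constant in $\mu$. Hence the bounds above, and the Gronwall argument for uniqueness in [DGM, Section 2], give locally uniform convergence to the solution with $\sigma=0$ as $\sigma\downarrow0$; see also [DSu, Remark 1.11].

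## 4. The critical window

### 4.1. Convergence near the equator

**Lemma 4.1.** *Let $\gamma_N\to\gamma<\infty$. Replace $V'$ by $\gamma_N\varphi$, where $\varphi$ is smooth and compactly supported. Then $(y_t)$ converges in law in $C[0,T]$ to the solution of*
$$Y_t=G_t+\gamma\int_0^t\mathsf R(t,s)\varphi(Y_s)\,ds.$$

*Proof.* Suppose first that $\sigma=1$. Put $\hat y_t=y(\hat X_t)$ and $B^N_t=\int_0^t(\nabla y(\hat X_s),dW_s)$. Then
$$d\hat y=w(\hat X)\,dt+\sqrt2\,dB^N,\qquad \mathbb E\,w(\hat X_t)^2\le C,\qquad \mathbb E|B_t^N-(v,W_t)|^2=t/N .$$
Thus $(\hat y,B^N)$ is tight, and $\mathbb E|\hat y_t-\hat y_s|^2\le C|t-s|$ whenever $|t-s|\le1$.

The vector $v$ is uniform and independent of $(\hat X,W)$, and the normalized Gram matrices of $(\hat X,W)$ converge by Proposition 3.2. So $(\hat y,B^N)$ converges to a Gaussian pair $(G,B)$, in which $B$ is a Brownian motion and
$$G_t=G_t^\perp+\sqrt2\int_0^t\mathsf R(t,s)\,dB_s,\qquad G^\perp\text{ independent of }B.\tag{4.1}$$

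The law of $X$ has density
$$\exp\Big(\frac{\gamma_N}{\sqrt2}\int_0^T\varphi(\hat y)\,dB^N-\frac{\gamma_N^2}4\int_0^T\varphi(\hat y)^2\,d\langle B^N\rangle\Big)$$
with respect to that of $\hat X$. These densities are bounded in $L^2$. Riemann sums approximate the stochastic integral uniformly in $N$. Hence $y$ converges in law to $G$ reweighted by the corresponding density for $(G,B)$. After reweighting, $B-\frac\gamma{\sqrt2}\int_0^\cdot\varphi(G)\,ds$ is a Brownian motion independent of $G^\perp$, and the law of $G^\perp$ is unchanged. Substituting in (4.1) proves the claim. By a time change it holds for every $\sigma>0$.

It remains to let $\sigma\downarrow0$ uniformly in $N$. Let $\sigma\in[0,1]$ and use the coupling by rotations, under which $|X_t-\hat X_t|\le C$. Linearizing with (3.1) gives
$$y_t=(v,\hat X_t)+\gamma_N\int_0^t(v,J_{t,s}v)\,\varphi(y_s)\,ds+O(N^{-1/2}).\tag{4.2}$$
Here $J_{t,s}=O_t\tilde J_{t,s}O_s^T$, and $\tilde J$ is the propagator of the linear equation with matrix $O_t^TD\mathbf b(\hat X_t)O_t$. In particular $\|J_{t,s}\|\le C$.

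Indicate $\sigma$ by a superscript. For any vector $u$ independent of $O$,
$$\mathbb E|O_tu-u|^2=\mathbb E|O_t^Tu-u|^2\le2\sigma t\,\mathbb E|u|^2 .$$
All quantities with $\sigma=0$ are independent of $O$. So (3.1) and Gronwall's inequality give first $\mathbb E|\hat X^\sigma_t-\hat X^0_t|^2\le C\sigma N$, and then $\mathbb E|(J^\sigma_{t,s}-J^0_{t,s})v|^2\le C\sigma$. The first bound implies $\mathbb E(v,\hat X^\sigma_t-\hat X^0_t)^2\le C\sigma$. By (4.2),
$$\mathbb E|y_t^\sigma-y_t^0|\le C(\sqrt\sigma+N^{-1/2}).$$
Finally, $y^0$ is tight by (3.2), and the law of $Y$ is continuous at $\sigma=0$ because $(\mathsf C,\mathsf R)$ is. ∎

### 4.2. Blow-up implies recovery

Let $T_M=\inf\{t:|y_t|\ge M\}$.

**Lemma 4.2.** *If $\gamma_N\to\gamma\in(0,\infty)$, then for every $T$ and $\epsilon\in(0,1)$,*
$$\lim_{M\to\infty}\limsup_{N\to\infty}\mathbb P(T_M\le T,\ \tau>T_M+\epsilon)=0.$$
*If $\gamma_N\to\infty$, then $\tau\to0$ in probability on $\{y_0>0\}$.*

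*Proof.* Let $\tau'$ be the first time that $|m|\geq1-\eta$. Put $e_t=y_0+\mathcal M_t+\int_0^tw(\hat X_s)ds$ and $u=y-e$. The processes $e$ are tight in $C[0,T+1]$, whatever $\gamma_N$ is. By (3.2) and Lemma 3.1, up to time $\tau'\wedge(T+1)$,
$$\dot u=(1-m^2)V'(y)+O(I_t),\qquad \eta\le1-m^2\le1,\tag{4.3}$$
with a constant independent of $\gamma_N$.

Suppose $\gamma<\infty$. It suffices to work on the event $\sup|e|\le A$, with constants depending on $A$ and $\gamma$. Let $q=u$ for odd $k$ and $q=|u|$ for even $k$, and let $q^*_t=\max_{s\le t}q_s\ge0$. Almost everywhere,
$$\dot q\ge\eta|V'(y)|-CI_t-C.$$
Indeed, for odd $k$ we have $V'\ge0$. For even $k$, $V'(y)$ has the sign of $u$ when $|u|>A$, and is bounded otherwise.

Integrating and applying Gronwall's inequality to $I$, we get $I_t\le C(1+q_t^*)$. Therefore
$$|y_t|\le C(1+q^*_t),\qquad\dot q\ge c(q-A)_+^{k-1}-C(1+q^*).$$
For large $M$, the first inequality shows that $q$ reaches $cM$ by time $T_M$. By the second, from the first such time on, $q$ is increasing and $\dot q\ge c'q^{k-1}$. Hence $\tau'\le T_M+CM^{2-k}$. For odd $k$ we also have $y_{\tau'}>0$. So $\tau=\tau'$ in both cases.

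Suppose $\gamma_N\to\infty$. Given $y_0>0$, for small $\delta$ and $t_1$ we have $e\ge\delta$ on $[0,t_1]$ with probability close to one. As long as $y>0$ and $t\le t_1\wedge\tau'$, (4.3) gives $u_t\ge(\eta-Ct_1)I_t$. So
$$y_t\ge\delta+\tfrac\eta2\gamma_N\int_0^ty_s^{k-1}ds.$$
Thus $y$ stays positive and $\tau=O(1/\gamma_N)$. ∎

### 4.3. Proof of Theorem 2.1

Apply Lemma 4.1 with $\varphi(u)=u^{k-1}$ on $[-M-1,M+1]$. For all but countably many $M$, the time $T_M$ converges in law, jointly with $y_0$, to the corresponding hitting time for (2.2). These hitting times increase to $\zeta_\gamma$. Since $T_M\le\tau$ for large $N$, Lemma 4.2 gives part 1.

For part 2 we first bound $\mathsf R$ from below. For $s<s'\le t$, Itô's formula gives
$$\mathbb E\big[\hat y_t(B^N_{s'}-B^N_s)\big]=\sqrt2\int_s^{s'}\mathbb E\,\Gamma(y,P_{t-u}y)(\hat X_u)\,du.$$
By Lemma 3.1, $\|\nabla P_ty-\nabla y\|_\infty\le\int_0^t\|\nabla P_uw\|_\infty du\le Ct$ for $t\le1$. Letting $N\to\infty$, we find $t_*\in(0,1)$ such that
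$$\mathsf R(t,s)\ge\tfrac12\quad\text{whenever }0\le t-s\le t_*.$$

Write $\zeta=\zeta_\gamma$, $a=\gamma^{-1/(k-2)}$ and $n=\lfloor T/t_*\rfloor$. Some interval $\mathcal I=(t,t+t_*]\subset(0,T]$ has $\mathbb P(\zeta\in\mathcal I)\le1/n$. Since $\mathbb E|G_s-G_{s'}|^2\le C|s-s'|$, the event $E=\{\inf_{\mathcal I}G\ge-A\}$ has probability at least $1-Ce^{-cA^2}$.

Add to $B$ in (4.1) a drift $A_1$ on $\mathcal I$, and let $Y'$ be the resulting solution of (2.2). Work on $E\cap\{\zeta>T\}$.

- For odd $k$, put $Z=Y'$, and use that $\mathsf R\ge0$ and $Z^{k-1}\ge0$.
- For even $k$, put $Z=Y'-Y$. Then $Z\ge0$, because $Z$ solves a linear Volterra equation with nonnegative kernel and source. Also $(Y+Z)^{k-1}-Y^{k-1}\ge2^{2-k}Z^{k-1}$.

In both cases, for $s\in\mathcal I$ before $Y'$ blows up,
$$Z_s\ge-A+\tfrac12A_1(s-t)+2^{1-k}\gamma\int_t^s|Z_u|^{k-1}du.$$
If $A_1=C(A+a)$ with $C$ large, it follows that $Y'$ blows up in $\mathcal I$. By the Cameron–Martin formula and Cauchy–Schwarz, this has probability at most $e^{A_1^2t_*/2}\,\mathbb P(\zeta\in\mathcal I)^{1/2}$. Hence
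$$\mathbb P(\zeta>T)\le Ce^{-cA^2}+e^{C(A^2+a^2)}n^{-1/2}.$$
Take $A^2$ to be a small multiple of $\log T$ to get part 2. The criterion for tightness follows by passing to subsequences. ∎

## 5. The free energy well at high temperature

From now on $\sigma=1$. Choose $\beta_0$ so that, for $\beta<\beta_0$, we have $\|\nabla^2U\|\le\frac14$ on $\mathcal G$, $\beta^2\xi(1)\le\frac14$, and the last assertion of Proposition 3.2 holds. The hypothesis of Theorem 2.2 reads $\log\log N\ll a^2\ll N$.

Call a probability measure proportional to $e^{-\mathcal U}$ on a sphere of radius $\sqrt N$ *convex* if $\mathrm{Ric}+\nabla^2\mathcal U\ge\frac12$. We use the following consequences of the Bakry–Émery criterion [BGL] for a convex measure and its semigroup $Q_t$:

- $\operatorname{Var}f\le2\int|\nabla f|^2$, and Lipschitz functions have Gaussian concentration;
- $\|\nabla Q_tf\|_\infty\le e^{-t/2}\|\nabla f\|_\infty$ and $\|\nabla Q_1f\|_\infty\le\|f\|_\infty$;
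- consequently, from every start, the law at time $t$ is within $C\sqrt Ne^{-t/2}$ of equilibrium in total variation.

The sphere $\mathcal S$ has $\mathrm{Ric}=1-2/N$. So for $\theta=o(\sqrt N)$, the tilted measure $\pi_\theta\propto e^{\theta y}\pi_0$ is convex. Let $L_\theta=L_0+\theta\,\Gamma(y,\cdot)$ be its generator and $P^\theta_t$ its semigroup. Put $\bar x=\pi_0(x)$.

### 5.1. Gaussian fluctuations under the tilted measures

**Lemma 5.1.** *In probability, $\pi_0(y)\to0$ and $c_N(t):=\pi_0(yP_ty)\to\mathsf c(t)$ for each $t$.*

*Proof.* Let $F_t(x)=\mathbb E_x\hat X_t$ and $\Sigma=\pi_0(xF_t^T)$, so that $c_N(t)=(v,\Sigma v)$. The function $f=(x,F_t)/N$ is $2N^{-1/2}$-Lipschitz, and hence $\|P_sf-\pi_0(f)\|_\infty\le Ce^{-s/2}$. By Proposition 3.2, the uniform average of $P_sf$ tends to $\mathsf C(s+t,s)$. Letting $s\to\infty$ gives $N^{-1}\operatorname{tr}\Sigma\to\mathsf c(t)$.

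By reversibility $|\bar x|^2\le\operatorname{tr}\Sigma$. Since $\mathsf c(\infty)=0$, we get $|\bar x|^2=o(N)$, and so $\pi_0(y)=(v,\bar x)\to0$. Finally, $\|\Sigma-\bar x\bar x^T\|_{op}\le2$ by the Poincaré inequality. The quadratic form of this matrix at the uniform vector $v$ therefore concentrates at its normalized trace. ∎

Passing to subsequences, we may assume that these limits hold almost surely. We then regard $(H_0,v)$ as deterministic, except in Lemmas 5.5 and 6.3. The functions $c_N$ are convex and $c_N'(0)=-\pi_0(1-m^2)\to-1$. So also $c_N'(t)\to\mathsf c'(t)$ for every $t\ge0$.

**Lemma 5.2.** *Let $\theta=o(\sqrt N)$, $\tilde y=y-\pi_\theta(y)$ and $z=\int_0^\infty e^{-\omega t}P_t^\theta\tilde y\,dt$, so that $L_\theta z=\omega z-\tilde y$. Then $|\nabla z|\le2$, and there are constants $S,\kappa>0$ and $\varsigma\ge0$ such that, under $\pi_\theta$:*

1. *$\Gamma(y,z)\to r$ and $\Gamma(z,z)\to S$ in $L^2$;*
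2. *$(\tilde y,z)$ converges in law, with all moments, to $(g_1,\kappa g_1+\varsigma g_2)$, where $g_1,g_2$ are independent standard Gaussians;*
3. *$\omega\kappa^2=(k-2)(S+\omega\varsigma^2)$.*

*Proof.* Fix $s,t$. By Lemma 3.1, $f=\Gamma(P_sy,P_ty)$ is $CN^{-1/2}$-Lipschitz. Hence $\operatorname{Var}_{\pi_\theta}f\to0$, and
$$|\partial_\theta\pi_\theta(f)|=|\operatorname{Cov}_{\pi_\theta}(f,y)|\le CN^{-1/2}.$$
Since $\pi_0(f)=-c_N'(s+t)$, we get $f\to-\mathsf c'(s+t)$ in $L^2(\pi_\theta)$. By Duhamel's formula,
$$P_t^\theta y-P_ty=\theta\int_0^tP^\theta_{t-u}\Gamma(y,P_uy)\,du,$$
and the gradient of the right side is $O(|\theta|N^{-1/2})$ uniformly. Therefore
$$\Gamma(P^\theta_sy,P_t^\theta y)\to-\mathsf c'(s+t)\ \text{ in }L^2(\pi_\theta),\qquad|\Gamma(P^\theta_sy,P_t^\theta y)|\le e^{-(s+t)/2}.\tag{5.1}$$
Integrating (5.1) and using (2.3) proves part 1. By Cauchy–Schwarz, $S\ge r^2>0$.

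Now let $f$ be a fixed linear combination of $\tilde y$ and $z$, and let $g=\int_0^\infty P_t^\theta f\,dt$. Then $-L_\theta g=f$, so
$$\pi_\theta(fe^{iuf})=iu\,\pi_\theta\big(\Gamma(f,g)e^{iuf}\big).$$
By (5.1), $\Gamma(f,g)$ converges in $L^2$ to a constant, which equals $1$ when $f=\tilde y$. Solving the resulting differential equation for the characteristic function gives the Gaussian limit. Moments converge by concentration. This proves part 2.

Finally, integration by parts gives $\pi_\theta\Gamma(f,z)=\pi_\theta(f(\tilde y-\omega z))$. Taking $f=\tilde y$ and $f=z$ yields
$$r=1-\omega\kappa,\qquad S=\kappa-\omega(\kappa^2+\varsigma^2)=\kappa r-\omega\varsigma^2.$$
Since $1-r=(k-2)r$, we get $\omega\kappa^2=(k-2)\kappa r$, which is part 3. ∎

### 5.2. The free energy of the correlation

Write $\bar f(u)=\pi_0(f\mid y=u)$.

**Lemma 5.3.** *For $u=o(\sqrt N)$ and smooth $f$,*
$$\operatorname{Var}_{\pi_0}(f\mid y=u)+\bar f'(u)^2\le C\,\pi_0\big(|\nabla f|^2\mid y=u\big),\qquad|(\log p)''(u)|\le C.$$

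*Proof.* Write $x=uv+\sqrt{1-u^2/N}\,e$, with $e$ on the equator $\{y=0\}$. Let $U_u(e)=U(x)$ and $f_u(e)=f(x)$. On $\mathcal G$, the Hessian of $U_u$ is within $C|u|/\sqrt N$ of the restriction of $\nabla^2U$ to the equator. So the conditional law of $e$ given $y=u$ is convex.

Also on $\mathcal G$, $\partial_uU_u$ is $C$-Lipschitz in $e$ and $|\partial_u^2U_u|\le C$. With conditional expectations throughout,
$$\bar f'=\mathbb E\,\partial_uf_u-\operatorname{Cov}(f_u,\partial_uU_u),$$
$$(\log p)''=\tfrac{N-3}2\,\partial_u^2\log(1-u^2/N)-\mathbb E\,\partial_u^2U_u+\operatorname{Var}(\partial_uU_u).$$
All the claims now follow from the conditional Poincaré inequality. ∎

Let $\nu=e^{V(y)}\pi_0$, without normalization. This measure is reversible for $L$, and $y$ has density $\rho$ under it. Let $\Phi=\log\rho$, let $u_+$ minimize $\rho$ on $[0,2a]$, and fix $M\ge3$.

**Lemma 5.4.**

1. *$p(0)\to(2\pi)^{-1/2}$, and $(\log p)'(u)=-u+o(1+|u|)$ uniformly on $[-Ma,Ma]$.*
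2. *$u_+/a\to1$. There is a constant $A$ such that $\Phi'\le-1$ on $[A,u_+-A]$, $\Phi'\ge1$ on $[u_++A,Ma]$, and $|\Phi'|\le C$ on the rest of $[0,Ma]$.*
3. *There is $\theta=O(a)$ with $\pi_\theta(y)=u_+$. Uniformly for bounded $\tilde y=y-u_+$,*
$$V'(y)-\theta=(k-1)\tilde y+o(1),\qquad\frac{d\nu}{d\pi_\theta}=(1+o(1))\sqrt{2\pi}\,\rho(u_+)\,e^{(k-1)\tilde y^2/2}.$$

*Proof.* Let $\psi(\theta)=\log\pi_0(e^{\theta y})$. Then $\psi'(0)\to0$. Lemma 5.2 applies to every sequence $\theta=O(a)$, so $\psi''\to1$ uniformly on $[-2Ma,2Ma]$. Hence any sequence $u\in[-Ma,Ma]$ can be written as $u=\psi'(\theta)$, with $\theta=u+o(1+|u|)$.

Under $\pi_\theta$, the variable $y-u$ converges in law to a standard Gaussian. By Lemma 5.3, its log-density is, on each compact interval, an affine function plus a function bounded in $C^2$. The masses of $[-1,0]$ and $[0,1]$ have positive limits, so the affine function is bounded too. By the Arzelà–Ascoli theorem,
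$$\log p(u+t)+\theta(u+t)-\psi(\theta)\to-\tfrac12t^2-\tfrac12\log2\pi\quad\text{in }C^1_{loc}.\tag{5.2}$$
This gives part 1. It also gives, uniformly for $|u|\le Ma$ and bounded $t$,
$$\Phi'(u)=u\big((u/a)^{k-2}-1\big)+o(1+|u|),\qquad\Phi'(u+t)-\Phi'(u)=(V''(u)-1)t+o(1).$$

The first relation shows that $u_+/a\to1$, and hence $\Phi'(u_+)=0$. It also proves part 2 outside $[(1-\epsilon)a,(1+\epsilon)a]$. Inside this interval $V''(u)=(k-1)(u/a)^{k-2}\ge\frac32$ if $\epsilon$ is small, and we sum the second relation over unit steps from $u_+$.

For part 3, (5.2) and $\Phi'(u_+)=0$ give $V'(u_+)=\theta+o(1)$. Expand $d\nu/d\pi_\theta=e^{V(y)-\theta y+\psi(\theta)}$ around $u_+$, and use (5.2) at $t=0$. ∎

For even $k$, the same statements hold on the negative side, around a point $u_-$, by replacing $v$ with $-v$. For odd $k$, part 1 gives $\Phi'\ge1$ on $[-Ma,-A]$ and $|\Phi'|\le C$ on $[-A,0]$. Integrating part 1 gives $\log\rho(u_+)=-(1+o(1))h_N$. This proves part 2 of Theorem 2.2. The next lemma proves part 3.

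**Lemma 5.5.** *If $\lambda\gg N^{(k-2)/4}$, that is, $a^4=o(N)$, then $\sqrt{2\pi}\,e^{h_N}\rho(u_+)\to1$ in probability.*

*Proof.* We first show that $|\bar x|\le CN^{1/4}$ with high probability. Let $\mathcal Z$ be the partition function of $\pi_0$ divided by its mean. Let $Q$ be the normalized overlap of two independent uniform points. Since $\beta^2\xi(Q)\le Q^2/4$,
$$\mathbb E\mathcal Z^2=\mathbb Ee^{N\beta^2\xi(Q)}\le C,\qquad\mathbb E\big[\mathcal Z^2|\bar x|^2\big]=N\,\mathbb E\big[Qe^{N\beta^2\xi(Q)}\big]\le C\sqrt N.$$
By the Paley–Zygmund and Markov inequalities, $|\bar x|\le CN^{1/4}$ with probability bounded below.

The event $\mathcal G$ is a convex set of the standard Gaussian coefficients of $H_0$. A change of these coefficients of Euclidean norm one changes $\nabla H_0$ by at most $C$. So, by the Poincaré inequality, $|\bar x|$ is a $C$-Lipschitz function of the coefficients on $\mathcal G$. Gaussian concentration for a Lipschitz extension proves the claim.

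Now fix $H_0$ and $\theta\in\{a,a+1\}$. As a function of $v$, $\psi(\theta)$ has gradient $\theta\pi_\theta(x)$. Its norm is at most $\theta(|\bar x|+2\theta)=o(\sqrt N)$. By concentration on the unit sphere, in probability,
$$\psi(\theta)=\log\mathbb E_ve^{\psi(\theta)}+o(1)=\log\mathbb E_ve^{\theta\sqrt Nv_1}+o(1)=\tfrac12\theta^2+O(\theta^4/N)+o(1).$$
As $\psi''\to1$, comparing the two values of $\theta$ gives $\psi'(a)=a+o(1)$. Then (5.2) with $\theta=a$ yields
$$\Phi(a+t)=-h_N-\tfrac12\log2\pi+\tfrac{k-2}2t^2+o(1)\quad\text{in }C^1_{loc}.$$
In particular $\Phi'(a)\to0$, so $|u_+-a|\le A$ by Lemma 5.4. Minimize over $t$. ∎

## 6. Exit from the well

Let $\mathcal D=\{|y|<Ma\}$ and $\mathcal W=\{|y|\le\delta a\}$. The large constant $M$ is fixed in Lemma 6.2, and the small constant $\delta$ in Lemma 6.3. By Lemma 5.4 and dominated convergence, $\nu(\mathcal W)\to1$.

Norms and inner products are now those of $L^2(\nu)$. Let $\mathcal E(f,g)=\int\Gamma(f,g)\,d\nu$ and $\mathcal E(f)=\mathcal E(f,f)$. Let $\ell_1<\ell_2$ be the first two Dirichlet eigenvalues of $-L$ on $\mathcal D$, and let $f_1\ge0$ be the normalized first eigenfunction.

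### 6.1. The first two eigenvalues

**Proposition 6.1.** *We have $\ell_2\ge c$, $\ \ell_1/\Lambda_N\to1$, and $\|f_1-\mathbf 1_{\mathcal W}\|\to0$.*

*Proof.* **The second eigenvalue.** Let $f$ vanish on $\partial\mathcal D$, and suppose $\bar f(0)=0$. The measures $\nu$ and $\pi_0$ have the same conditional laws given $y$. By Lemma 5.3,
$$\|f\|^2\le\int\bar f^2\rho\,du+C\mathcal E(f),\qquad\int\bar f'^2\rho\,du\le C\mathcal E(f).$$

Cut $[-Ma,Ma]$ at $0$, at $u_+$ and, for even $k$, at $u_-$. In each piece $\bar f$ vanishes at one endpoint. By Lemma 5.4, $\rho(u')\le C\rho(u)e^{-|u'-u|}$ whenever $u$ lies between that endpoint and $u'$. Integrating from the endpoint,
$$|\bar f(u')|\sqrt{\rho(u')}\le C\int e^{-|u'-u|/2}\,|\bar f'(u)|\sqrt{\rho(u)}\,du.$$
Young's inequality gives $\int\bar f^2\rho\le C\int\bar f'^2\rho$. So $\|f\|^2\le C\mathcal E(f)$ under one linear constraint, and $\ell_2\ge c$ by the min-max principle.

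**The quasimode.** Take $\theta$ and $\tilde y$ from Lemma 5.4(3), and $z$ from Lemma 5.2. Let
$$\Psi(z)=\sqrt{\frac{\omega}{2\pi S}}\int_z^\infty e^{-\omega u^2/2S}du,\qquad\text{so that}\quad S\Psi''+\omega z\Psi'=0.$$
Let $\chi$ be a smooth $[0,1]$-valued cutoff, equal to $1$ on $[-n,n]$, supported in $[-n-1,n+1]$, with $|\chi'|\le2$. On $\{y\ge0\}$ define a function and a vector field by
$$F=\chi(\tilde y)\Psi(z)+(1-\chi(\tilde y))\mathbf 1_{\{\tilde y<0\}},\qquad\mathbf j=\chi(\tilde y)\Psi'(z)\nabla z.$$
For even $k$, make the same construction on $\{y\le0\}$ with $-v$ in place of $v$. For odd $k$, put $F=\min(1,y+Ma)$ and $\mathbf j=0$ on $\{-Ma\le y\le0\}$. This part contributes at most $e^{-a^2}=o(\Lambda_N)$ to $\mathcal E(F)$.

Write $\varepsilon$ for quantities that vanish as $N\to\infty$ and then $n\to\infty$. We claim that
$$\|\mathbf j\|^2=(1+\varepsilon)\Lambda_N,\qquad\|\nabla F-\mathbf j\|^2+\|\operatorname{div}_\nu\mathbf j\|^2=\varepsilon\Lambda_N,\tag{6.1}$$
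where $-\operatorname{div}_\nu$ is the adjoint of $\nabla$ in $L^2(\nu)$. It suffices to treat the side $y\ge0$.

Put $Z_t=\kappa t+\varsigma g_2$. Let $f(t,z)$ be bounded, continuous and compactly supported in $t$. By Lemmas 5.2 and 5.4,
$$\frac1{\rho(u_+)}\int f(\tilde y,z)\,d\nu\to\int e^{(k-2)t^2/2}\,\mathbb Ef(t,Z_t)\,dt.$$
With $q=S/(S+2\omega\varsigma^2)$, a Gaussian integral and Lemma 5.2(3) give
$$e^{(k-2)t^2/2}\,\mathbb Ee^{-\omega Z_t^2/S}=\sqrt q\,e^{-(k-2)qt^2/2}.\tag{6.2}$$
The right side has integral $\sqrt{2\pi/(k-2)}$. Since $S\Psi'(z)^2=\frac\omega{2\pi}e^{-\omega z^2/S}$, this proves the first claim in (6.1).

Next, $\nabla F-\mathbf j=\chi'(\tilde y)(\Psi(z)-\mathbf 1_{\{\tilde y<0\}})\nabla y$ is supported on $n\le|\tilde y|\le n+1$. We have
$$(\Psi(z)-\mathbf 1_{\{t<0\}})^2\le e^{-\omega z^2/S}+\mathbf 1_{\{tz<0\}},\qquad\mathbb P(tZ_t<0)\le e^{-\kappa^2t^2/2\varsigma^2}.$$
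Lemma 5.2(3) gives $\kappa^2>(k-2)\varsigma^2$. Together with (6.2), this shows that $\|\nabla F-\mathbf j\|^2=\varepsilon\Lambda_N$.

Finally,
$$\operatorname{div}_\nu\mathbf j=\chi(\tilde y)\big[\Psi''(z)\Gamma(z,z)+\Psi'(z)Lz\big]+\chi'(\tilde y)\Psi'(z)\Gamma(y,z).$$
The last term is handled by (6.2). On the support of $\chi$,
$$Lz-\omega z=-\tilde y+(V'(y)-\theta)\,\Gamma(y,z)=\big((k-1)r-1\big)\tilde y+o(1)=o(1)$$
in $L^2(\pi_\theta)$, by the choice (2.3) of $\omega$. So the bracket tends to zero in $L^2(\pi_\theta)$ on that support. There $d\nu/d\pi_\theta\le C_n\Lambda_N$. This proves (6.1).

**The first eigenvalue.** Write $F=\langle F,f_1\rangle f_1+F^\perp$. By (6.1) and $\ell_2\ge c$,
$$\mathcal E(F^\perp)=\mathcal E(F,F^\perp)=\langle\nabla F-\mathbf j,\nabla F^\perp\rangle-\langle\operatorname{div}_\nu\mathbf j,F^\perp\rangle\le\varepsilon\sqrt{\Lambda_N\,\mathcal E(F^\perp)}.$$
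Hence $c\|F^\perp\|^2\le\mathcal E(F^\perp)=\varepsilon\Lambda_N$, and
$$\ell_1\langle F,f_1\rangle^2=\mathcal E(F)-\mathcal E(F^\perp)=(1+\varepsilon)\Lambda_N.$$
We have $0\le F\le1$ and $F=1$ on $\mathcal W$. By Lemma 5.4, the rest of the support of $F$ has vanishing $\nu$-measure. So $\|F-\mathbf 1_{\mathcal W}\|\to0$ and $\langle F,f_1\rangle\to1$, which finishes the proof. ∎

### 6.2. Recovery from equilibrium in the well

**Lemma 6.2.** *If $X_0\sim\nu(\cdot\mid\mathcal W)$, then $\Lambda_N\tau$ converges in law to a standard exponential variable.*

*Proof.* Let $\tau_{\mathcal D}$ be the exit time from $\mathcal D$. Since $\nu(\mathcal D)\le e^{Ca^2}$, the spectral decomposition gives
$$\int_{\mathcal W}\mathbb P_x(\tau_{\mathcal D}>t)\,d\nu=e^{-\ell_1t}\langle\mathbf 1_{\mathcal W},f_1\rangle\,\nu(f_1)+O(e^{Ca^2-ct}).$$
At $t=a^3$ this shows $\nu(f_1)\le1+o(1)$. Conversely, $\nu(f_1)\ge\langle\mathbf 1_{\mathcal W},f_1\rangle\to1$. So $\Lambda_N\tau_{\mathcal D}$ is asymptotically a standard exponential variable. Clearly $\tau\ge\tau_{\mathcal D}$. We show that $\tau\le\tau_{\mathcal D}+1$ with high probability.

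For smooth $g$ we have the capacity bound [FOT]
$$\int\mathbb P_x\Big(\sup_{t\le T}g(X_t)>1\Big)d\nu\le e\,\big(\|g\|^2+T\mathcal E(g)\big).\tag{6.3}$$
Indeed, let $\varrho$ be the hitting time of $\{g>1\}$. Then $u(x)=\mathbb E_xe^{-\varrho/T}$ minimizes $\|u\|^2+T\mathcal E(u)$ among functions that are at least $1$ on that set, and the minimum equals $\nu(u)$.

The function $w$ is $C$-Lipschitz and $\pi_0(w)=0$. So $\pi_0(e^{2c_0w^2})\le C$ for some $c_0>0$. Define $g>0$ by
$$g^2=\exp\big(c_0w^2-V(y)-a^2\big).$$
Then $|\nabla g|^2\le Cg^2(w^2+y^{2k-2})$, and Cauchy–Schwarz under $\pi_0$ gives $\|g\|^2+\mathcal E(g)\le Ce^{-a^2}$. By (6.3), with high probability,
$$c_0\,w(X_t)^2\le V(y_t)+a^2\qquad\text{for all }t\le e^{a^2/2}.\tag{6.4}$$
Since $h_N=(\frac12-\frac1k)a^2$, this time interval contains $[0,\tau_{\mathcal D}+1]$ with high probability.

For odd $k$, (6.4) forces $y_t>-2a$, so the exit is at $y=Ma$. For even $k$ the two exits are treated alike. While $y\ge Ma/2$, (6.4) gives $|w|\le Ca(y/a)^{k/2}$, with $C$ independent of $M$. On the other hand, $V'(y)=a(y/a)^{k-1}$ and $k-1>k/2$. For $M$ large, the drift in (3.2) is therefore at least $\frac\eta2V'(y)$ in this region, up to time $\tau$.

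With high probability the martingale in (3.2) moves by less than $a$ during $[\tau_{\mathcal D},\tau_{\mathcal D}+1]$. Hence, until $\tau\wedge(\tau_{\mathcal D}+1)$,
$$\frac{y_t}a\ge M-1+\frac\eta2\int_{\tau_{\mathcal D}}^t\Big(\frac{y_s}a\Big)^{k-1}ds.$$
For $M$ large, this inequality has no bounded solution on an interval of length one. So $\tau\le\tau_{\mathcal D}+1$. ∎

### 6.3. Initialization from the volume measure

**Lemma 6.3.** *There is $\delta\in(0,\frac12)$ such that the following holds for every $\lambda$ and every $1\le A\le\delta\min(a,\sqrt N)$. There is a function $\tilde V$, equal to $V$ on $[-A,A]$, for which $\tilde\pi\propto e^{\tilde V(y)}\pi_0$ is convex. Moreover, from the uniform start and on $\mathcal G$,*
$$\mathbb P\Big(\sup_{t\le T}|y_t|\ge A\ \Big|\ H_0\Big)\le C(1+T)e^{-cA^2}.$$

*Proof.* Let $\tilde V(u)=\gamma_NA^k\Theta(u/A)$, where $\Theta$ is smooth, compactly supported and equal to $u^k/k$ on $[-1,1]$. Since $\gamma_NA^{k-2}\le\delta$, we have $|\tilde V'|\le C\delta A$ and $|\tilde V''|\le C\delta$. So the Hessian of $\tilde V(y)$ is $O(\delta)$, and $\tilde\pi$ is convex for small $\delta$. The corresponding diffusion $\tilde X$, with generator $\tilde L$, agrees with $X$ until $|y|$ reaches $A$.

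Let $f\in\{y,w\}$. Itô's formula for $s\mapsto P_{t-s}f(\tilde X_s)$ gives
$$f(\tilde X_t)=P_tf(X_0)+\int_0^t\big[\tilde V'(y)\,\Gamma(y,P_{t-s}f)\big](\tilde X_s)\,ds+\mathcal N_t .$$
The first term is subgaussian, by averaging over $v$. Since $|\nabla P_{t-s}f|\le Ce^{-(t-s)/2}$, the integral is $O(\delta A)$ and the martingale term $\mathcal N_t$ has bounded quadratic variation. For small $\delta$ we conclude, uniformly in $t$, that
$$\mathbb P(|y(\tilde X_t)|\ge A/2)\le Ce^{-cA^2},\qquad\mathbb E\,w(\tilde X_t)^2\le CA^2.$$

Let $g\ge0$ be smooth, equal to $0$ on $[-\frac12,\frac12]$ and to $1$ outside $(-1,1)$. Then
$$|\tilde L\,g(y/A)|\le C(1+|w|/A)\,\mathbf 1_{\{|y|\ge A/2\}}.$$
Dynkin's formula, stopped when $|y|\geq A$, and Cauchy–Schwarz give the stated bound. ∎

### 6.4. Proofs of Theorem 2.2 and Corollary 2.3

Parts 2 and 3 of the theorem were proved in Section 5. For part 1, apply Lemma 6.3 with $A=\delta a$ and $T=t_0:=2\log N$. Since $a^2\gg\log\log N$, with high probability $X$ stays in $\mathcal W$, and agrees with $\tilde X$, up to time $t_0$. This remains true after conditioning on $y_0>0$.

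From every initial point, the law of $\tilde X_{t_0}$ is within $CN^{-1/2}$ of $\tilde\pi$. In particular $\tilde\pi(\mathcal W)\to1$. Also $\tilde\pi(\cdot\mid\mathcal W)=\nu(\cdot\mid\mathcal W)$. So, in probability, the law of $X_{t_0}$ given $(H_0,v)$ is within $o(1)$ of $\nu(\cdot\mid\mathcal W)$ in total variation. Since $\Lambda_Nt_0\to0$, the Markov property and Lemma 6.2 prove part 1. ∎

Under the hypotheses of Theorem 2.2, parts 1 and 2 give $\log\tau/h_N\to1$ in probability. If $\lambda$ is bounded, Lemma 6.3, with $A$ a small multiple of $\sqrt N$, gives $\tau\ge e^{cN}$ with high probability. The corollary follows by passing to subsequences, since $h_N$ is decreasing in $\lambda$ and equals $(1\pm\epsilon)^{-2/(k-2)}d\log N$ at $\lambda=(1\pm\epsilon)\lambda_d$. ∎
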